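# A SHORT DERIVATION OF NESTED REORDER INTERVALS FOR MULTI-ITEM DISTRIBUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

This paper concerns the scheduling of orders for several items that move through a tree of locations, with constant demand rates and with order costs attached to a hierarchy of item families. Roundy [1988] showed that a nested policy within about 2% of the best nested policy can be found in $O(ND\log N)$ time. Here $N$ counts the family–location pairs and $D$ is the depth of the hierarchy. The substance of his theorem is that a continuous relaxation, called (P) below, can be solved exactly in that time.

We give a short proof under the same assumptions. Each node receives a piecewise linear function, and passes its positive part to one neighbor and its negative part to another. The zeros of these functions determine a solution of (P), and their values certify that it is optimal. The only outside tool in the proof is the mergeable heap.

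### Problem Description.

The locations form a rooted tree. Goods enter at the root, and any other location $\ell$ is supplied by its parent $\varphi(\ell)$. The *families* are nonempty sets of items, any two of which are disjoint or related by inclusion. They include the single items and the set of all items. Thus they also form a rooted tree, in which the parent $\beta(i)$ of family $i$ is the smallest family properly containing it. The *depth* of a tree is the largest number of vertices on a path from a leaf to the root.

Each family has a non-negative order cost at each location, paid whenever that location orders at least one of its items. Demand rates and echelon holding cost rates are constant and non-negative. Every item has positive total demand and a positive holding cost at the root. Stocks start at zero, delivery is immediate, and shortages are forbidden. A policy places finitely many orders in any bounded period. It is *nested* if $\ell$ orders an item whenever $\varphi(\ell)$ does.

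### Review of the Literature.

Relaxations of this kind are studied for general networks in [Maxwell and Muckstadt 1985, Roundy 1986, Federgruen, Queyranne and Zheng 1992]. Bounding the optimal cost by reallocating costs among nodes is a standard idea in that literature.

The only earlier proof of the $O(ND\log N)$ bound that we know is Roundy's. It perturbs the data to remove ties, imports a characterization of optimal clusters, compares the solutions of overlapping subproblems, determines the set of subproblems in which a given cluster survives, and verifies the bookkeeping in seven cases. None of these steps is needed here. We do retain his two-pass plan: rule (5) below is essentially his Algorithm 2, and charging heap operations to levels of the family tree is the idea of his Lemma 11.

For chains and trees, dynamic programs that clip a piecewise linear derivative and store its breakpoints are given by Johnson [2013], Kolmogorov, Pock and Rolínek [2016], and Rote [2019]. We borrow that representation. On a tree the clipped part is discarded, whereas we send it to a second neighbor. Fernandes [2026] proposes a different, single-queue extension of Rote's method to $\ell_1$ regression on grids.

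### Modelling the Problem.

A *node* is a family–location pair $n=(i,\ell)$. Put $f(n)=(i,\varphi(\ell))$ and $b(n)=(\beta(i),\ell)$ when these parents exist. If both exist, then

$$f(b(n))=b(f(n)). \tag{1}$$

The arc set $\mathcal A$ consists of the pairs $(f(n),n)$ and $(n,b(n))$. Write

$$r(n)=\{m:f(m)=n\},\qquad a(n)=\{m:b(m)=n\}.$$

Number the nodes $1,\dots,N$ so that $f(n)$ and $b(n)$ come after $n$.

Let $K_n\ge0$ be the order cost of node $n$. For a single-item family, let $g_n\ge0$ be half the product of the echelon holding cost rate and the echelon demand rate. For other families let $g_n=0$. Our assumption at the root location says that

$$g_n>0\quad\text{if } f(n)\text{ does not exist and }a(n)=\emptyset. \tag{2}$$

### Nested Power-of-Two Policies.

In a power-of-two policy with base period $B$, node $n$ orders at the multiples of $T_n=B2^{k(n)}$, where $k(n)$ is an integer. If $T_m\ge T_n$ on every arc $(m,n)$, the policy is nested and its average cost is the objective of

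$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize} && c(T)=\sum_n\left(\frac{K_n}{T_n}+g_nT_n\right)\\
&\text{subject to} && T\ge0,\qquad T_m\ge T_n\ \text{ for all }(m,n)\in\mathcal A.
\end{aligned}
$$

We read $K/0$ as $\infty$ if $K>0$ and as $0$ if $K=0$. Our results on (P) hold for any two rooted trees and any non-negative data satisfying (2). Running times count arithmetic operations, comparisons, square roots and roundings to a power of two as single steps.

Section 2 derives a formula for a solution of (P), and Section 3 evaluates it in $O(ND\log N)$ time. Section 4 lists some open questions. Appendix A supplies the standard passage from (P) to a policy. Appendix B, which is not needed for Roundy's theorem, removes the factor $D$.

## 2. STRUCTURAL RESULTS.

### The Excess Functions.

An isolated node with $g_n>0$ would choose the interval $\sqrt t$ if its order cost were $g_nt$. We therefore regard $K_n-g_nt$ as its excess of order cost. A node hands a surplus to $f(n)$ and a deficit to $b(n)$. Formally, for $n=1,\dots,N$ and $t\ge0$, define

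$$
\begin{gathered}
E_n(t)=K_n-g_nt+\sum_{m\in r(n)}P_m(t)+\sum_{m\in a(n)}Q_m(t),\\
P_n=\max\{E_n,0\},\qquad Q_n=\min\{E_n,0\}.
\end{gathered}\tag{3}
$$

**LEMMA 1.** *Each $E_n$ is continuous and non-increasing, with $E_n(0)\ge0$. If $f(n)$ does not exist, then $E_n(t)\to-\infty$ as $t\to\infty$.*

PROOF. By induction, every term on the right of (3) is continuous, non-increasing, and non-negative at $0$. If $f(n)$ does not exist, one of the terms tends to $-\infty$. This is $K_n-g_nt$ if $a(n)=\emptyset$, by (2), and otherwise it is any $Q_m$ with $m\in a(n)$, by induction. $\square$

Define the *threshold* $\tau_n=\sup\{t\ge0:E_n(t)\ge0\}\in[0,\infty]$. By Lemma 1, it is finite if $f(n)$ does not exist, and

$$P_n(t)=0\ \text{ for }t\ge\tau_n,\qquad Q_n(t)=0\ \text{ for }t\le\tau_n. \tag{4}$$

### Solution to (P), Given the Thresholds.

For $n=N,\dots,1$, let

$$x_n=\operatorname{median}\{x_{b(n)},\ \tau_n,\ x_{f(n)}\}, \tag{5}$$

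where a missing $x_{b(n)}$ is read as $0$ and a missing $x_{f(n)}$ as $\infty$.

**LEMMA 2.** *Each $x_n$ is finite, and $0\le x_{b(n)}\le x_n\le x_{f(n)}$.*

PROOF. Use downward induction. The inequalities follow from (5) once we know that $x_{b(n)}\le x_{f(n)}$. This is clear if either node is missing. Otherwise (1) gives

$$x_{b(n)}\le x_{f(b(n))}=x_{b(f(n))}\le x_{f(n)}.$$

The median is finite because $x_{b(n)}$ and at least one of $\tau_n$, $x_{f(n)}$ are finite. $\square$

**LEMMA 3.** *There are numbers $y_{mn}\ge0$, $(m,n)\in\mathcal A$, with $y_{mn}=0$ unless $x_m=x_n$, such that every $v\in\mathbb R^N$ satisfies*

$$\sum_nK_nv_n=\sum_ng_nx_nv_n+\sum_{(m,n)\in\mathcal A}y_{mn}(v_n-v_m). \tag{6}$$

PROOF. Let $p_n=P_n(x_n)\ge0$ and $q_n=Q_n(x_n)\le0$. Lemma 2, (4) and (5) give two facts.

- If $x_n<x_{f(n)}$, then $\tau_n\le x_n$, so $P_n$ vanishes on $[x_n,\infty)$.
- If $x_n>x_{b(n)}$, then $\tau_n\ge x_n$, so $Q_n$ vanishes on $[0,x_n]$.

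Hence, whether or not the inequalities of Lemma 2 are strict,

$$P_n(x_{f(n)})=p_n\quad\text{and}\quad Q_n(x_{b(n)})=q_n$$

when the respective nodes exist. The same facts give $p_n=0$ if $f(n)$ is missing, and $q_n=Q_n(0)=0$ if $b(n)$ is missing. At $t=x_n$, equation (3) now reads

$$p_n+q_n=K_n-g_nx_n+\sum_{m\in r(n)}p_m+\sum_{m\in a(n)}q_m.$$

Multiply by $v_n$ and sum over $n$. The result is (6), with $y=p_n$ on the arc $(f(n),n)$ and $y=-q_n$ on the arc $(n,b(n))$. By the two facts, $y$ vanishes on any arc whose ends have different values of $x$. $\square$

**THEOREM 4.** *The vector $T^*_n=\sqrt{x_n}$ solves (P), and its cost is $c^*=2\sum_ng_nT_n^*$.*

PROOF. It is feasible by Lemma 2. By Lemma 3,

$$\sum_nK_nv_n=\sum_ng_nx_nv_n\quad\text{whenever $v_n$ depends only on the value of $x_n$.} \tag{7}$$

Taking $v_n$ to be the indicator of $x_n=0$ shows that $K_n=0$ wherever $T_n^*=0$. Taking $v_n=1/T_n^*$, with $v_n=0$ where $T_n^*=0$, then gives $c(T^*)=c^*$.

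If $T$ is feasible and positive, put $v_n=1/T_n$ in (6). The arc terms are non-negative, so

$$c(T)\ge\sum_ng_n\left(\frac{x_n}{T_n}+T_n\right)\ge2\sum_ng_n\sqrt{x_n}=c^*.$$

If $T$ has zero entries, add $\epsilon$ to every entry and let $\epsilon\downarrow0$. $\square$

## 3. THE ALGORITHM.

Rule (5) takes $O(N)$ time, so it remains to compute the thresholds. A *hinge* is a pair $(s,w)$ with position $s\ge0$ and a weight $w$ of either sign. A triple $(\kappa,\gamma,H)$, where $H$ is a multiset of hinges, represents the function

$$\kappa-\gamma t+\sum_{(s,w)\in H}w\max\{s-t,0\},\qquad t\ge0.$$

To add two such functions, add their coefficients and unite their multisets. Algorithm 1 forms $E_n$ in this way and then cuts it at its threshold.

**Figure 1: Algorithm 1.**

For $n=1$ to $N$ do:

1. Let $(\kappa,\gamma,H)$ be the sum of $(K_n,g_n,\emptyset)$, the triples $P_m$ for $m\in r(n)$, and the triples $Q_m$ for $m\in a(n)$.
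2. If $\gamma=0$ and $\kappa\ge0$, set $\tau_n\leftarrow\infty$, $P_n\leftarrow(\kappa,0,H)$, $Q_n\leftarrow(0,0,\emptyset)$, and go to the next $n$.
3. Set $\kappa'\leftarrow\kappa$, $\gamma'\leftarrow\gamma$, $H'\leftarrow\emptyset$.
4. While $H\neq\emptyset$ and a hinge $(s,w)$ of largest position in $H$ has $\kappa'-\gamma's<0$, move it to $H'$, add $ws$ to $\kappa'$, and add $w$ to $\gamma'$.
5. Set $\tau_n\leftarrow\kappa'/\gamma'$.
6. Set $P_n\leftarrow(0,0,H\cup\{(\tau_n,\gamma')\})$ and $Q_n\leftarrow(\kappa,\gamma,H'\cup\{(\tau_n,-\gamma')\})$.

**LEMMA 5.** *Algorithm 1 computes $\tau_n$, $P_n$ and $Q_n$ for every $n$.*

PROOF. By induction, Line 1 produces $E_n$. This function is non-increasing and equals $\kappa-\gamma t$ for large $t$. So Line 2 applies exactly when $\tau_n=\infty$, in which case $P_n=E_n$ and $Q_n=0$.

Suppose $\tau_n<\infty$. Throughout Line 4, $E_n(t)=\kappa'-\gamma't$ on the closed interval from the largest position in $H$ (or $0$) to the smallest position in $H'$ (or $\infty$). The test therefore asks whether $E_n(s)<0$, that is, whether $s>\tau_n$. On exit, the interval contains $\tau_n$, where $E_n$ is zero, and points to its right, where $E_n$ is negative. Thus $\gamma'>0$ and $\tau_n=\kappa'/\gamma'$.

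The second triple in Line 6 equals $E_n(t)$ for $t\ge\tau_n$, and equals $\kappa'-\gamma't-\gamma'(\tau_n-t)=0$ for $t\le\tau_n$. So it represents $Q_n$. The two triples sum to $E_n$, so the first represents $P_n$. $\square$

### Running Time of Algorithm 1.

Store each multiset in a mergeable heap keyed by position. With $O(N)$ elements, such heaps support insertion, destructive union, and finding or deleting a maximum in $O(\log N)$ time each [Aho, Hopcroft and Ullman 1974].

**THEOREM 6.** *For non-negative data satisfying (2), problem (P) can be solved in $O(ND\log N)$ time, where $D$ is the depth of the family tree.*

PROOF. The triple $P_m$ is used only at $f(m)$, and $Q_m$ only at $b(m)$. So Line 1 performs at most $2N$ unions in all and never copies a hinge. Line 6 creates at most $2N$ hinges.

A hinge moved in Line 4 at node $n$ next appears, if at all, at $b(n)$, one level nearer the root of the family tree. Passing from $n$ to $f(n)$ leaves the family unchanged. Each hinge is therefore moved in Line 4 at most $D$ times, and there are $O(ND)$ heap operations. Lemma 5, rule (5) and Theorem 4 complete the proof. $\square$

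Roundy notes that $D$ may instead be the depth of the location tree. To obtain this, scan from the other end. Let a hinge stand for $w\max\{t-s,0\}$ and omit Line 2. In Line 4, move hinges of smallest position while $\kappa'-\gamma's\ge0$, subtracting $ws$ from $\kappa'$ and $w$ from $\gamma'$. If $\gamma'=0$ on exit, then $\tau_n=\infty$, $P_n=E_n$ and $Q_n=0$. Otherwise, as in Lemma 5,

$$\tau_n=\kappa'/\gamma',\qquad P_n=(\kappa,\gamma,H'\cup\{(\tau_n,\gamma')\}),\qquad Q_n=(0,0,H\cup\{(\tau_n,-\gamma')\}).$$

Moved hinges now go to $f(n)$, so each move is charged to a level of the location tree.

**COROLLARY 7.** *In the system of Section 1, every feasible nested policy has average cost at least $c^*$. If some order cost is positive, a nested power-of-two policy of cost at most $1.0203\,c^*$ can be found in $O(ND\log N)$ time. If the base period is prescribed, the same holds with $1.061\,c^*$.*

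These are the guarantees customarily quoted as 2% and 6%. The proof is in Appendix A. When all order costs vanish, the infimum of the costs is zero and no policy attains it.

## 4. DIRECTIONS FOR FURTHER WORK.

The argument rests on two features of the network: each node has at most one later neighbor bounding it from above and one from below, and (1) makes the two bounds compatible. It would be useful to know which other inventory networks admit such an ordering. A product of three trees does not have this form in general, and a node would have to decide how to share its excess. Whether a similar recursion can handle non-nested policies is also left open.

## APPENDIX A: PROOF OF COROLLARY 7.

The lower bound follows the pattern of [Maxwell and Muckstadt 1985, Roundy 1986]. The rounding is that of [Roundy 1986]; see [Teo and Bertsimas 2001] for its randomized form.

*The lower bound.* Let a nested policy order $M_n$ times at node $n$ during $[0,\theta)$. Nestedness and inclusion of families give $M_m\le M_n$ on each arc $(m,n)$. By (6), the order costs total at least $\sum_ng_nx_nM_n$.

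If $g_n>0$, node $n$ orders at time $0$, and its orders divide $[0,\theta)$ into $M_n$ intervals. Within each, its echelon stock falls at the echelon demand rate and stays non-negative. An interval of length $u$ thus has holding cost at least $g_nu^2$, and by convexity these costs total at least $g_n\theta^2/M_n$. The policy therefore costs at least

$$\sum_{n:\,g_n>0}g_n\left(x_nM_n+\theta^2/M_n\right)\ge\theta c^*.$$

*Rounding.* Given $B$, round each positive $T_n^*$ to the number $T_n=B2^{k(n)}$ for which $z_n=\log_2(T_n/T_n^*)$ lies in $[-\frac12,\frac12)$. Leave zeros unchanged for now. Rounding is monotone, so $T$ is feasible, and (7) gives

$$c(T)=\sum_{n:\,T_n^*>0}2g_nT_n^*\cdot\frac{2^{z_n}+2^{-z_n}}2\le\frac{3}{2\sqrt2}\,c^*<1.0607\,c^*.$$

If $\log_2B$ is uniform on $[0,1)$, each $z_n$ is uniform on $[-\frac12,\frac12)$. The mean of $c(T)$ is then $c^*/(\sqrt2\ln2)<1.0202\,c^*$.

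As $B$ runs through $[1,2)$, each $k(n)$ changes at most once. Sort the change points. Each of the at most $N+1$ exponent vectors is feasible with any base and has cost $U/B+VB$, where $U,V>0$ can be updated in constant time per change. Choose the vector with least $UV$ and take $B=\sqrt{U/V}$. This takes $O(N\log N)$ time, and the resulting cost is at most the mean.

Finally, replace all zero entries by one number $\delta=B2^k$ that exceeds no positive entry and satisfies $\delta\sum_ng_n\le10^{-4}c^*$. These nodes have $K_n=0$. Feasibility is preserved, and the cost rises by at most $10^{-4}c^*$. $\square$

## APPENDIX B: REMOVING THE FACTOR D.

The factor $D$ arises only because Line 4 moves hinges one at a time. A mergeable dictionary [Iacono and Özkan 2010, Karczmarz 2016] can move them together. Since we also need sums of weights, we give a complete construction. It follows Karczmarz's idea of storing sets as copies of paths in one tree, and uses the weight-balanced trees of Arge and Vitter [2003].

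**THEOREM 8.** *For non-negative data satisfying (2), problem (P) can be solved in $O(N\log N)$ time.*

PROOF. Algorithm 1 needs $O(N)$ operations on disjoint sets of hinges. Each is the creation of a singleton, a union, or a *cut*, which splits off the hinges with $E_n(s)<0$ and reports their sums $\sum w$ and $\sum ws$.

*The master tree.* Order hinges by position, breaking ties by time of creation. Keep all hinges created so far as the leaves of a search tree of fixed height $\lceil\log_42N\rceil$, which starts as a path. Each vertex records its first leaf and its number of leaves.

After an insertion, work upward and divide any vertex of height $j\ge1$ that has reached $2\cdot4^j$ leaves. Its children have at most $2\cdot4^{j-1}$ leaves each, so they can be separated into two consecutive groups with at least $\frac34 4^j$ leaves each. The root never divides, and leaves are never removed. Hence any vertex of height $j$ that is not alone on its level has at least $\frac34 4^j$ leaves. It follows that degrees are bounded and that $O(N/4^j)$ divisions occur at height $j$.

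*The sets.* Store each set as a private copy of the union of the paths from the root to its members. A copied vertex records $\sum w$, $\sum ws$ and the least position over the members below it. Each master vertex keeps a doubly linked list of its copies. Apart from divisions, creating a singleton takes $O(\log N)$ time.

The sets are disjoint, so a master vertex of height $j$ has at most $2\cdot4^j$ copies. When it divides, divide each copy in constant time, omitting empty parts. Divisions thus cost $O(N)$ per level, or $O(N\log N)$ in all.

*Cuts.* Start at the root of the set and scan its children from right to left. Let $s$ be the least position in the current child. Hinges to the left of this child vanish at $s$. So $E_n(s)$ is obtained in constant time from $\kappa$, $\gamma$, the child's sums, and the running sums of the subtrees already detached. If $E_n(s)<0$, detach the child. Otherwise descend into it and repeat. Stop at a leaf, or when no child remains.

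Since $E_n$ is non-increasing, exactly the required hinges are detached. Hang the detached subtrees on a duplicate of the search path. On both paths, delete empty vertices and recompute the records. A cut takes $O(\log N)$ time.

*Unions.* Overlay the two sets from their roots, recursing only at vertices present in both and updating the records there. Each constant-time step destroys a copied vertex. The other operations create $O(N\log N)$ copied vertices, so all unions together take $O(N\log N)$ time. $\square$

**COROLLARY 9.** *Given real data $d_n$ and weights $g_n>0$, the minimizer of $\sum_ng_n(v_n-d_n)^2$ subject to $v_m\ge v_n$ for all $(m,n)\in\mathcal A$ can be found in $O(N\log N)$ time.*

PROOF. Shift the data so that $d\ge0$, and put $K_n=g_nd_n$. For feasible $v$, applying (6) to $v-x$ gives $\sum_ng_n(d_n-x_n)(v_n-x_n)\le0$. Expanding the squares about $x$ shows that $x$ is the minimizer. $\square$

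When both trees are paths, this is least squares isotonic regression on a two-dimensional grid, for which Spouge, Wan and Wilbur [2003] gave an $O(N^2)$ algorithm.
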